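# A Server Reserve Wears Out: Tight Round Complexity of Reserve-Enhanced Federated Learning under Adaptive Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Server-side defenses for federated learning (FL) keep a small trusted *reserve set* and retrain on it after every aggregation. We determine how much this can accelerate training when adversarial clients adapt to the defense. For smooth, strongly convex objectives with condition number $\kappa$ and no poisoning, reusing $n$ reserve examples is known to reduce the number of rounds to $\tilde O(\sqrt{\kappa/n})$. We show that poisoning far too small to affect the final accuracy removes the benefit of reuse. Suppose that the accuracy $\epsilon$ and the poison are inverse polynomial in $\kappa$, the dimension is polynomially large, and $n$ is at most a small constant times $\kappa$. Then the optimal number of rounds is

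$$\Theta\Big(\min\Big\{\sqrt\kappa\,\ln\tfrac1\epsilon,\ \tfrac{\kappa}{k}\,\ln^2\tfrac1\epsilon\Big\}\Big),$$

where $k\le n$ is the number of reserve examples initially unknown to the adversary. The lower bound holds for a 5% reserve and for every randomized server with unlimited computation. It is matched by a method that uses each secret example at most once.

## I. Introduction

Audio recordings and other sensitive signals are often learned from by federated learning (FL), in which data stays on client devices and a server aggregates their updates [2]. This exposes training to poisoning by compromised clients. A common protection is a small trusted dataset at the server [3], [5].

Peechara and Sahay [1] propose a lightweight version, REVERB-FL. The server leaves aggregation unchanged and retrains on a 5% reserve after every round. Their analysis credits this step with an additional contraction factor per round, so that its benefit compounds. The analysis treats reserve gradients as unbiased in every round, although the same examples shaped all earlier models. They leave adversaries that target the reserve mechanism to future work.

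These two issues are linked. Each broadcast model carries information about the reserve, and each client reply can act on it. Without poisoning, the dependence can be controlled: Jin, Karmarkar, Sidford and Wang [4] show that one sample can be reused throughout training at only polylogarithmic cost. We prove that with even a very small amount of adaptive poisoning, no method can do so.

**Summary of Contributions:**

1. **An attack on every reserve-based defense.** We construct an adversary that identifies the reserve examples behind each broadcast and then perturbs directions that those examples cannot correct. It works whatever the server computes.
2. **A matching defense.** Accelerated variance reduction that spends each example once tolerates adaptive poisoning. Its steady-state error has no reserve variance or mismatch term.
3. **Tight round complexity.** The bounds agree up to absolute constants. With $k$ secret examples, $R$ rounds give a convergence exponent of order $\sqrt{R(R+k)/\kappa}$, so the reserve's contribution grows only as $\sqrt R$.

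Sec. II discusses earlier work. Sec. III gives the model, the defense and the theorems, and Sec. IV compares the resulting rates. Secs. V and VI cover limitations and conclusions. The appendices contain the proofs.

## II. Related Works

Trusted server data has been used to score client updates [3], [5], to correct them in a low-dimensional subspace [6], and to retrain the aggregate [1]. Optimization with bounded adversarial gradient errors and no reserve is studied in [7], [8]. These works do not determine how many rounds a reserve can save.

Without poisoning, that question is the subject of statistical preconditioning [9], [10]. This approach needs the reserve Hessian to be uniformly accurate, which holds for quadratic and linear prediction losses but costs a dimension factor in general. Variance reduction with fresh examples needs no such condition and makes the product of rounds and examples $\tilde O(\kappa)$ [11]. For restricted classes of distributed algorithms, lower bounds are known under Hessian similarity [12] and, at order $\tilde\Omega(\sqrt{\kappa/n})$, under random data allocation [11].

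The closest result is [4, Sec. 1.1]. Consider an average of convex $L$-smooth functions that is $\mu$-strongly convex. For every $\alpha\ge\mu$, it can be minimized with $\tilde O(\sqrt{\alpha/\mu})$ exact full gradients and $\tilde O(L/\alpha)$ uniformly sampled functions, where $\tilde O$ hides polylogarithmic factors in the problem parameters. Hence $n\le\kappa$ reused examples give $\tilde O(\sqrt{\kappa/n})$ rounds. We show that under adaptive poisoning the older fresh-example trade-off is optimal.

Our proofs use several existing ideas. Tracing and then avoiding a hidden sample comes from adaptive data analysis [13], [14], and was applied to gradient estimation in [15]. Convex losses with exponentially many thresholded directions appear in [16]. We also use the polynomial method [17], random embeddings [18], and a smooth cutoff for large queries in the spirit of [19]. The upper bound adapts [20], [21]. The new parts are the attack and the argument that converts the number of traced examples into a bound on the progress of an arbitrary server.

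## III. Methodology

We describe the protocol (Sec. III-A), the adversary (Sec. III-B) and the defense (Sec. III-C), and then state the results (Sec. III-D).

### A. Federated Learning Setup

The clients jointly hold $M$ examples, partitioned arbitrarily, with losses $f_0,\dots,f_{M-1}:\mathbb R^d\to\mathbb R$. The objective is

$$\varphi(\theta)=\frac1M\sum_{z=0}^{M-1}f_z(\theta),$$

with minimizer $\theta^\star$ and minimum $\varphi^\star$. The reserve consists of $n$ independent uniform indices. The server receives these indices and their entire loss functions.

In round $t=1,\dots,R$, the server broadcasts a model $\theta_t$ and receives the aggregate

$$g_t=\nabla\varphi(\theta_t)+e_t .$$

It then outputs $\hat\theta$. This inexact-gradient description of aggregation is also the one analyzed in [1, Appendix]. A *defense* is any randomized rule for choosing the broadcasts and the output. Pretraining, retraining, adversarial augmentation and noise injection are all allowed.

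### B. Adaptive Model Poisoning

The adversary knows the dataset, the defense, all broadcasts so far, and the first $n-k$ reserve indices. The other $k$ indices are *secret*. The case $k<n$ arises when compromised clients helped to supply the reserve. After seeing $\theta_t$, the adversary chooses any $e_t$ with $\|e_t\|\le\Gamma$.

Such errors can be produced by clean-label data perturbations. Give each example an extra feature vector $\mathbf X=0$ that enters its loss as $\langle\mathbf X,\theta\rangle$. Clients holding a fraction $\rho$ of the data then create $e_t$ by setting $\mathbf X=e_t/\rho$, a perturbation of $\ell_\infty$ norm at most $\Gamma/\rho$.

### C. Proposed Framework: Single-Use Reserve Retraining

The defense divides the secret examples evenly among the rounds. Each is used once, to estimate a difference of gradients. With $L,\mu,\kappa$ as defined below, put

$$b=\max\{1,\lfloor k/R\rfloor\},\qquad \alpha=\sqrt{\frac{b}{8\kappa}},\qquad \eta=\frac1{4L\alpha},\qquad w=1+\frac\alpha b .$$

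**Algorithm 1.** Start with $\bar\theta=s_0=0$. In each round:

1. Broadcast $\bar\theta$ if $k\ge R$, and $\alpha s_0+(1-\alpha)\bar\theta$ otherwise. Receive $g$.
2. For $j=1,\dots,b$:
   - Set $y=\alpha s_{j-1}+(1-\alpha)\bar\theta$.
   - If $k\ge R$, take the next unused secret index $Z$ and set $v=g+\nabla f_Z(y)-\nabla f_Z(\bar\theta)$. Otherwise set $v=g$.
   - Set $s_j=(s_{j-1}+\eta\mu y-\eta v)/(1+\eta\mu)$ and $x_j=\alpha s_j+(1-\alpha)\bar\theta$.
3. Update $\bar\theta\leftarrow\sum_jw^jx_j/\sum_jw^j$ and $s_0\leftarrow s_b$.

After $R$ rounds, return $\hat\theta=\bar\theta$.

### D. Convergence Analysis

**Assumption 1 (Smoothness).** Every $f_z$ is convex and $L$-smooth.

**Assumption 2 (Strong convexity).** The objective is $\mu$-strongly convex, and $\varphi(0)-\varphi^\star\le\Delta$.

**Notation.** Let $\kappa=L/\mu$, and let $\gamma=\Gamma^2/(\mu\Delta)$ be the relative poison level. Let $R^\star(\epsilon)$ be the least $R\ge1$ for which some defense guarantees $\mathbb E[\varphi(\hat\theta)-\varphi^\star]\le\epsilon\Delta$ for every such dataset and every adversary. Division by $k=0$ gives $+\infty$.

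**Theorem 1 (Single-use retraining).** If $k\le\kappa$, then against every adversary Algorithm 1 satisfies

$$\mathbb E[\varphi(\hat\theta)-\varphi^\star]\le 2\Delta\exp\Big(-\frac17\sqrt{\frac{R(R+k)}{\kappa}}\Big)+\frac{3\Gamma^2}{2\mu}.$$

*Proof.* See Appendix A. ∎

The next theorem is our main result.

**Theorem 2 (Reserve wear-out).** There is an absolute constant $C$ with the following property. Let $R,n\ge1$, $0\le k\le n\le\kappa/C$, $0<\gamma\le1$ and $d\ge(\kappa R/\gamma)^C$. Put $\ell=\lceil\ln(\kappa R/\gamma)\rceil$. For every defense, there are a dataset of $M=20n$ examples satisfying Assumptions 1–2 and an adversary such that, with probability at least $0.9$,

$$\varphi(\hat\theta)-\varphi^\star\ge\frac\Delta4\exp\Big(-C\,\frac{\sqrt{R(R+k)}+\ell\sqrt n}{\sqrt\kappa}\Big)-\frac{\Gamma^2}{\mu}.$$

*Proof.* See Appendix B. ∎

The attack works as follows. The objective contains many dormant directions, and a direction of curvature $\lambda L$ is visible to about a $\lambda$ fraction of the examples. The adversary adds tiny seeds along such directions. A server that takes long steps amplifies these seeds exponentially unless it removes them with its reserve. Removing a seed leaves the signature of the example used in the next broadcast. The adversary reads the signature and plants later seeds where that example cannot see them. Long steps therefore require a continuing supply of unused examples.

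**Theorem 3 (Round complexity).** There are absolute constants $c,C'>0$ such that, if

$$0<3\gamma\le\epsilon\le\frac1{144},\qquad 1\le n\le c\,\kappa\Big(\frac{\ln(1/\epsilon)}{\ln(\kappa/\gamma)}\Big)^2,\qquad d\ge(\kappa/\gamma)^{C'},$$

then for every $0\le k\le n$,

$$R^\star(\epsilon)=\Theta\Big(\min\Big\{\sqrt\kappa\,\ln\frac1\epsilon,\ \frac\kappa k\,\ln^2\frac1\epsilon\Big\}\Big).$$

*Proof.* Call the minimum $m$, and note that $m\ge1$. If $R\ge196m$, then $R(R+k)\ge196\kappa\ln^2(1/\epsilon)$. Theorem 1 then bounds the expected error by $(2\epsilon^2+\epsilon/2)\Delta\le\epsilon\Delta$.

Now let $1\le R\le c'm$ with $c'\le1$. Then $R(R+k)\le2c'\kappa\ln^2(1/\epsilon)$. Also $R\le\kappa/\gamma$, so $\ell\le3\ln(\kappa/\gamma)$. For $C'=2C$ and small enough $c,c'$, Theorem 2 applies and its exponential is at least $\sqrt\epsilon$. The error is then at least $(\sqrt\epsilon/4-\epsilon)\Delta\ge2\epsilon\Delta$ with probability at least $0.9$, so its expectation exceeds $\epsilon\Delta$. ∎

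## IV. Performance Evaluation

Our evaluation is analytical. Table I compares worst-case round counts in the range of Theorem 3.

**Table I. Rounds to reach relative error $\epsilon$**

| Aggregate | Reserve | Rounds | Source |
|---|---|---|---|
| Exact | $n$ examples, reused | $\tilde O(\sqrt{\kappa/n})$ | [4] |
| Poisoned | $n$ secret examples | $\Theta(\min\{\sqrt\kappa\ln\frac1\epsilon,\frac\kappa n\ln^2\frac1\epsilon\})$ | Theorem 3, $k=n$ |
| Poisoned | $n$ disclosed examples | $\Theta(\sqrt\kappa\ln\frac1\epsilon)$ | Theorem 3, $k=0$ |
| Poisoned | Not used | $O(\sqrt\kappa\ln\frac1\epsilon)$ | Theorem 1, $k=0$ |

*Poisoning squares the round count.* Up to logarithms, $\sqrt{\kappa/n}$ becomes $\kappa/n$, capped at the reserve-free value $\sqrt\kappa$. For example, take $n=k=\sqrt\kappa$, $\epsilon=1/\kappa$ and $\gamma=\kappa^{-100}$. The poison has a negligible effect on accuracy. It still raises the number of rounds from $\tilde O(\kappa^{1/4})$ to $\Theta(\sqrt\kappa\ln\kappa)$.

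*Only secret examples count.* Disclosed examples do not improve the order of the worst-case complexity. Secret examples help only once their number exceeds order $\sqrt\kappa\ln(1/\epsilon)$.

*The gain does not compound.* For $R\le k$, the optimal exponent is of order $\sqrt{Rk/\kappa}$. This does not contradict [1], whose contraction is toward a residual that includes the reserve's own sampling error. Theorem 3 gives the cost of converging to the full objective's optimum.

## V. Limitations

First, Theorem 2 is a worst-case result. Its dimension is a large polynomial, its losses have exponentially long descriptions, and we do not claim that the attack is efficient. It makes no claim about a particular neural network or about the structured losses of [10].

Second, each round returns one aggregate gradient. We do not cover clients that perform arbitrary local optimization.

Third, when $0<k<n$, Algorithm 1 must know which examples are secret. The lower bound holds even for servers that know this.

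Fourth, the attack adapts to the broadcasts. We do not know whether non-adaptive noise can force the same slowdown in polynomial dimension.

## VI. Conclusion

We determined, up to absolute constants, how many rounds reserve-enhanced FL needs under adaptive poisoning for ill-conditioned, high-dimensional, strongly convex problems. In the worst case, no way of reusing or disguising the reserve improves on using each secret example once. Efficient versions of the attack, and the classes of losses that are immune to it, are natural next questions.

## Appendix A. Proof of Theorem 1

Since $b\le\kappa$, we have $\alpha\le1/2$. Also $w=1+\eta\mu/2$. Consider one inner step in a round with error $e$, and define

$$l(x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle,\qquad D=\varphi(\bar\theta)-l(\bar\theta),\qquad \xi=v-e-\nabla\varphi(y).$$

An unused secret index is independent of the past, including $e$. Conditionally on the past, $\mathbb E\xi=0$, and co-coercivity of smooth convex functions gives

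$$\mathbb E\|\xi\|^2\le\mathbb E\|\nabla f_Z(y)-\nabla f_Z(\bar\theta)\|^2\le2LD .$$

If $k<R$, then $\xi=0$. By smoothness,

$$\varphi(x_j)\le\alpha\, l(s_j)+(1-\alpha)(\varphi(\bar\theta)-D)+\frac{\alpha}{8\eta}\|s_j-s_{j-1}\|^2. \tag{1}$$

The point $s_j$ minimizes $\langle v,s\rangle+\frac\mu2\|s-y\|^2+\frac1{2\eta}\|s-s_{j-1}\|^2$. Hence

$$\langle v,s_j-\theta^\star\rangle\le\frac\mu2\|\theta^\star-y\|^2+\frac{\|s_{j-1}-\theta^\star\|^2-\|s_j-s_{j-1}\|^2-(1+\eta\mu)\|s_j-\theta^\star\|^2}{2\eta}.$$

We have $l(s_j)=l(\theta^\star)+\langle v-e-\xi,s_j-\theta^\star\rangle$, and strong convexity gives $l(\theta^\star)+\frac\mu2\|\theta^\star-y\|^2\le\varphi^\star$. By Young's inequality,

$$-\langle e,s_j-\theta^\star\rangle\le\frac{\Gamma^2}\mu+\frac\mu4\|s_j-\theta^\star\|^2,$$

$$-\langle\xi,s_j-\theta^\star\rangle\le-\langle\xi,s_{j-1}-\theta^\star\rangle+\eta\|\xi\|^2+\frac{\|s_j-s_{j-1}\|^2}{4\eta}.$$

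Insert these bounds in (1) and use $2L\alpha\eta=1/2\le1-\alpha$. This yields

$$\mathbb E\big[\varphi(x_j)-\varphi^\star+2L\alpha^2w\|s_j-\theta^\star\|^2\big]\le\mathbb E\big[(1-\alpha)(\varphi(\bar\theta)-\varphi^\star)+2L\alpha^2\|s_{j-1}-\theta^\star\|^2\big]+\frac{\alpha\Gamma^2}\mu .$$

Let $\Sigma=\sum_{j=1}^bw^{j-1}$, and define the potential

$$\Psi=\varphi(\bar\theta)-\varphi^\star+\frac{2L\alpha^2w^b}{\Sigma}\|s_0-\theta^\star\|^2 .$$

Average the last inequality with weights $w^{j-1}/\Sigma$. The distances telescope. Convexity and $w^b\ge1+\alpha$ show that the next potential satisfies

$$\mathbb E\Psi^+\le\frac{\mathbb E\Psi}{1+\alpha}+\frac{\alpha\Gamma^2}{\mu}.$$

Since $w^b\le2$ and $\Sigma\ge b$, initially $\Psi\le\Delta+\frac\mu2\|\theta^\star\|^2\le2\Delta$. The final expected error is therefore at most $2\Delta(1+\alpha)^{-R}+3\Gamma^2/(2\mu)$. Finally, $b\ge(R+k)/(3R)$ and $\ln(1+\alpha)\ge0.8\alpha$ give $R\ln(1+\alpha)\ge\frac17\sqrt{R(R+k)/\kappa}$. ∎

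## Appendix B. Proof of Theorem 2

**Notation.** Symbols introduced here are independent of those in Algorithm 1, and $O(\cdot)$ hides absolute constants.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,16]$ and to $0$ on $[25,\infty)$. Put $\sigma(\theta)=\chi(\|\theta\|^2)\theta$. Then $\sigma(\theta)=\theta$ for $\|\theta\|\le4$, and $\|\sigma(\theta)\|\le5$ everywhere. The first two derivatives of $\sigma$ have operator norm at most an absolute constant $K\ge1$.

Rescaling arguments and values preserves $\kappa$ and $\gamma$. We may therefore assume

$$L=40K^2,\qquad \Delta=\mu=L/\kappa,\qquad \Gamma=\mu\sqrt\gamma .$$

For large $C$ we have $\mu\le1/M$. Set

$$J=2R^2,\quad Q=4^{\ell+1}n^2R^3,\quad \delta=\frac{\mu\gamma}{10KQ},\quad \delta_0=\frac\delta{5n},\quad q=\Big\lceil\frac{51}{\delta^2}\Big\rceil .$$

Then $q\ge Q$ and $1/\delta_0\le(\kappa R/\gamma)^{O(1)}$.

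### A. Preliminaries

**Lemma 1 (Polynomials of limited growth).** Let $0<\mu\le a_0<a_1$. There are nodes $\lambda_0,\dots,\lambda_R\in[0,a_0]$ and a probability vector $(\nu_i)$ with the following property. Let $A_0,A_1\ge0$, and let $p$ be a real polynomial of degree at most $R$ with $p(-\mu)=1$ and $\ln|p(\lambda)|\le A_0+A_1\lambda$ on $[0,a_1]$. Then

$$\sum_i\nu_ip(\lambda_i)^2\ge e^{-4X},\qquad X=\sqrt\mu\Big(\frac{2R}{\sqrt{a_1}}+\frac{A_0}{\sqrt{a_0}}+A_1\sqrt{a_1}\Big).$$

*Proof.* Choose $g>0$ with $\sinh^2(g/2)=\mu/a_1$, so that $g\le2\sqrt{\mu/a_1}$. The function $\zeta^Rp\big(\frac{a_1}4(2-\zeta-\zeta^{-1})\big)$ is a polynomial in $\zeta$, and it equals $e^{-Rg}$ at $\zeta=e^{-g}$. Its log-modulus is subharmonic, so this is bounded by its Poisson integral over the unit circle. Substituting $\lambda=a_1\sin^2(\vartheta/2)$ for $\zeta=e^{i\vartheta}$ gives

$$-Rg\le\int_0^{a_1}\ln|p|\,d\varrho,\qquad d\varrho=\frac{\sqrt{\mu(a_1+\mu)}\;d\lambda}{\pi(\lambda+\mu)\sqrt{\lambda(a_1-\lambda)}} .$$

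Here $\varrho$ is a probability measure. Direct integration gives

$$\varrho((a_0,a_1])=\frac2\pi\arctan\sqrt{\frac{\mu(a_1-a_0)}{a_0(a_1+\mu)}}\le\min\Big\{\frac12,\sqrt{\frac\mu{a_0}}\Big\},$$

$$\int\lambda\,d\varrho=\sqrt{\mu(a_1+\mu)}-\mu\le\sqrt{\mu a_1}.$$

Using the growth bound on $(a_0,a_1]$, we obtain $\int_0^{a_0}\ln|p|\,d\varrho\ge-X$. Let $\nu$ be $\varrho$ conditioned on $[0,a_0]$. Then $\int\ln|p|\,d\nu\ge-2X$, and Jensen's inequality gives $\int p^2d\nu\ge e^{-4X}$. Take the $(R+1)$-point Gauss quadrature of $\nu$, which does not depend on $p$ and is exact for $p^2$. ∎

**Lemma 2 (Avoiding sets).** A set $Y$ of $18n$ elements has a family of at most $4^\ell n^2$ subsets with the following property. For every $V\subseteq Y$ with $|V|\le n$, some member $\omega$ is disjoint from $V$ and satisfies $|\omega|\ge7n/(1+|V|/\ell)$.

*Proof.* Let $\ell'=\min\{\ell,n\}$ and $1\le b\le\lceil n/\ell'\rceil$, so that $b\ell'\le2n$. For each such $b$, form $b$ rows of $2\ell'$ cells. The cells are disjoint subsets of $Y$ of size $\lfloor9n/(b\ell')\rfloor\ge7n/(b\ell')$. Include in the family every union of $\ell'$ cells from one row. This gives at most $4^\ell n^2$ sets.

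Given $V$, take $b=\max\{1,\lceil|V|/\ell'\rceil\}\le1+|V|/\ell$. Some row contains at most $\ell'$ elements of $V$, so $\ell'$ of its cells avoid $V$. Their union has size at least $7n/b$. ∎

### B. The hard dataset

We define an auxiliary Euclidean space $\mathcal H$ as an orthogonal sum of *blocks* of two kinds.

*The signal block.* Take $\lambda_i,\nu_i$ from Lemma 1 with

$$a_0=1/M,\qquad a_1=\min\{1/12,\,R/k\}.$$

The signal block has an orthonormal basis $v_0,\dots,v_R$. Write $y_\star$ for the signal component of $y\in\mathcal H$. Define

$$y^\circ=\sum_i\sqrt{\frac{\mu\nu_i}{\lambda_i+\mu}}\;v_i,\qquad c=\sum_i(\lambda_i+\mu)\langle y^\circ,v_i\rangle v_i,$$

$$E(y)=\frac12\sum_i(\lambda_i+\mu)\langle y-y^\circ,v_i\rangle^2 .$$

Then $\|y^\circ\|\le1$, $\|c\|\le\sqrt2/M$ and $E(0)=\mu/2$.

*The lanes.* There is one further block, called a *lane*, for each triple $\beta=(s,\omega,j)$ with $1\le s\le R$, $\omega\subseteq\{1,\dots,M-1\}$ and $0\le j\le J$. Its *owners* are the examples in $\omega\cup\{0\}$. It is spanned by unit vectors $w_{\beta,z}$, one per owner, with pairwise inner products $1/2$. Let $v_\beta$ be their normalized sum.

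Let $H$ be the block-diagonal operator with $Hv_i=\lambda_iv_i$ that equals $\frac{j}{JM}\sum_zw_{\beta,z}w_{\beta,z}^\top$ on lane $\beta$. Then $\|H\|\le1$, and

$$Hv_\beta=\lambda_\beta v_\beta,\qquad \lambda_\beta=\frac jJ\cdot\frac{|\omega|+2}{2M}. \tag{2}$$

*The losses.* Fix a $C^2$ function $h$ that vanishes on $[-\delta,\delta]$, has $0\le h''\le1$, and has $h''=1$ outside $[-2\delta,2\delta]$. Then $h\ge0$ and $|h'(x)-x|\le2\delta$. For $y\in\mathcal H$, put

$$\phi_z(y)=\sum_{\beta=(s,\omega,j)\text{ owned by }z}\frac jJ\,h(\langle w_{\beta,z},y\rangle)+\mathbf 1_{\{z=0\}}\,M\Big(\frac12\langle y_\star,Hy_\star\rangle-\langle c,y\rangle\Big).$$

The average $\Phi=\frac1M\sum_z\phi_z$ is a sum of terms that each depend on one block.

Let $G:\mathcal H\to\mathbb R^d$ be a random matrix with independent $N(0,1/d)$ entries. The dataset is

$$f_z(\theta)=W(\theta)+\phi_z(G^\top\sigma(\theta)),\qquad W(\theta)=\frac\mu2\|\theta\|^2+12K(\|\theta\|-2)_+^2 .$$

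Call $G$ *regular* if its restriction $G_{\mathcal T}$ to every sum $\mathcal T$ of at most $q$ blocks satisfies $\|G_{\mathcal T}^\top G_{\mathcal T}-I\|\le\delta$.

For $m\le d$, the singular values of such a $d\times m$ Gaussian matrix lie within $(\sqrt m+x)/\sqrt d$ of $1$ with probability at least $1-2e^{-x^2/2}$ [22]. Each block has dimension at most $M+R$, and $\ln\dim\mathcal H=O(n+\ln R)$. By a union bound, $G$ is regular with probability at least $0.99$ once $d$ exceeds a constant times $q(n+R)/\delta^2$. This holds for large $C$.

**Lemma 3 (Admissibility).** If $G$ is regular, then Assumptions 1–2 hold, and

$$\varphi(\theta)-\varphi^\star\ge\begin{cases}E(G^\top\theta)-2\delta,&\|\theta\|\le4,\\ \mu/4,&\|\theta\|>4.\end{cases}$$

*Proof.* Let $\|x\|\le5$. Fewer than $q$ lanes can have $|\langle Gw_{\beta,z},x\rangle|>\delta$. Otherwise $q$ of them would give $\|G_{\mathcal T}^\top x\|^2>51$, whereas regularity bounds this by $50$.

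Thus $\nabla^2\phi_z(G^\top x)$ is supported on at most $q$ blocks, and it lies between $0$ and $I$. On this ball, $x\mapsto\phi_z(G^\top x)$ therefore has Hessian between $0$ and $2I$. Its gradient has norm at most $2$ at the origin, and hence at most $12$ on the ball.

By the chain rule, the Hessian eigenvalues of $\phi_z(G^\top\sigma(\theta))$ lie in $[-12K\mathbf 1_{\{\|\theta\|\ge4\}},\,2K^2+12K]$. The function $W$ is $C^1$, and off the sphere of radius $2$ its Hessian eigenvalues lie in $[\mu+12K\mathbf 1_{\{\|\theta\|\ge4\}},\,\mu+24K]$. So every $f_z$ is $\mu$-strongly convex and $L$-smooth.

For $\|\theta\|\le4$ and $y=G^\top\theta$,

$$\varphi(\theta)=E(y)-\frac\mu2+\frac\mu2\big(\|\theta\|^2-\|y_\star\|^2\big)+12K(\|\theta\|-2)_+^2+\text{lane terms}. \tag{3}$$

The lane terms are nonnegative and $\|y_\star\|^2\le(1+\delta)\|\theta\|^2$. Hence $\varphi(\theta)\ge E(y)-\mu/2-\delta$. On the sphere of radius $4$, (3) gives $\varphi>0=\varphi(0)$, so convexity gives $\varphi>0$ outside it. In particular, $\varphi^\star\ge-\mu$.

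At $\theta=Gy^\circ$, regularity shows that $\|\theta\|\le\sqrt2$, that all lane terms vanish, and that $\|y_\star-y^\circ\|\le\delta$. Moreover, $\|\theta\|^2-\|y_\star\|^2=\langle y^\circ-y_\star,y_\star\rangle\le\delta$. So (3) gives $\varphi^\star\le-\mu/2+\delta$, and both claimed bounds follow. ∎

### C. The attack

The adversary maintains a set $U_t$ of *exposed* examples, starting from the set $U_0$ of disclosed indices. A lane $(s,\omega,j)$ is *alive at time $t$* if $\omega\cap U_t=\emptyset$, and *dead* otherwise. Let $P_t$ project onto the signal block and the lanes alive at time $t$.

On seeing $\theta_t$, the adversary computes $y_t=G^\top\sigma(\theta_t)$ and proceeds as follows.

1. **Trace.** Obtain $U_t$ from $U_{t-1}$ by adding every $z\ne0$ that owns a lane $\beta$, alive at time $t-1$, with $|\langle w_{\beta,z}-w_{\beta,0},y_t\rangle|>\delta_0$.
2. **Project.** Let $\hat y_t$ be the orthogonal projection of $y_t$ onto $\operatorname{span}\{P_tr_s:s<t\}$, where the $r_s$ come from step 4 of earlier rounds.
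3. **Plant.** Apply Lemma 2 to the first $18n$ elements of $\{1,\dots,M-1\}\setminus U_t$. Call $(t,\omega,j)$ *planted* for every $\omega$ in the resulting family and every $j$. Let $u_t$ be the sum of $v_\beta$ over these lanes.
4. **Reply.** With $\sigma'$ denoting the Jacobian, set
$$r_t=H\hat y_t-c+\delta u_t,\qquad e_t=\sigma'(\theta_t)^\top G\big(r_t-P_t\nabla\Phi(y_t)\big). \tag{4}$$

If $|U_t|>n$ or $\|e_t\|>\Gamma$, the adversary *aborts* and sends zero error from that round on. It therefore always respects its budget. For the analysis, we also apply steps 1–2 to $\theta_{R+1}=\hat\theta$.

Fewer than $Q$ lanes are planted in total. By (2), each $r_t$ is a combination of the $v_i$ and of the $v_\beta$ for lanes planted so far. Unless the adversary has aborted, the server receives

$$g_t=\nabla W(\theta_t)+\sigma'(\theta_t)^\top G\big(r_t+(I-P_t)\nabla\Phi(y_t)\big). \tag{5}$$

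**Proposition 1 (Tracing).** Fix the server's randomness and a reserve whose index set $S$ does not contain $0$. With probability at least $0.98$ over $G$, the matrix is regular, the adversary never aborts, and for every $t\le R+1$,

$$U_t\subseteq S,\qquad \|\hat y_t\|\le8,\qquad \|(y_t-\hat y_t)_\star\|\le\delta\sqrt Q .$$

*Proof.* *Step 1: what the server knows.* A *schedule* is a chain $U_0\subseteq U_1\subseteq\dots\subseteq U_{R+1}\subseteq S$. There are at most $(R+2)^n$ schedules. For a fixed schedule, consider the *scripted run* that takes $U_t$ from the schedule instead of tracing, and never aborts. Extend the defense arbitrarily to inputs that violate the model.

In this run, let $\mathcal N_t$ be the span of all $w_{\beta,z}$ with $z\in S$, all lanes dead at time $t-1$, and $r_1,\dots,r_{t-1}$.

The run can be generated while revealing $G$ only on $\mathcal N_1\subseteq\mathcal N_2\subseteq\cdots$. The restriction to $\mathcal N_1$ determines the reserve losses, and hence $\theta_1$. Given $\theta_t$, reveal $G$ on the lanes dead at time $t$. This determines $(I-P_t)\nabla\Phi(y_t)$, its image under $G$, and the vectors $GP_tr_s$ for $s<t$. Since $\langle P_tr_s,y_t\rangle=\langle GP_tr_s,\sigma(\theta_t)\rangle$, it also determines $\hat y_t$ and $r_t$. Revealing $Gr_t$ then determines (5), and hence $\theta_{t+1}$.

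Each newly revealed direction depends only on what was revealed before. By rotational invariance and induction, $G$ restricted to $\mathcal N_t^\perp$ is conditionally Gaussian with its original law. The component $\xi_t$ of $y_t$ in $\mathcal N_t^\perp$ is therefore conditionally centered Gaussian, with covariance at most $(25/d)I$.

Fix an orthonormal basis of each block. A given coordinate of $\xi_t$ exceeds $\delta_0/\sqrt{M+R}$ in magnitude with probability at most $2\exp(-d\delta_0^2/(50(M+R)))$. Take a union bound over coordinates, times and schedules. For large $C$, with probability at least $0.99$,

$$\text{in every scripted run, every block component of every }\xi_t\text{ has norm at most }\delta_0. \tag{6}$$

Assume (6) and regularity from now on.

*Step 2: only reserve examples are exposed.* Suppose that the real run has not aborted before time $t$ and that $U_{t-1}\subseteq S$. Up to the choice of $\theta_t$, it then coincides with a scripted run. By the definition of $\mathcal N_t$, there is $\bar r\in\operatorname{span}\{r_s:s<t\}$ such that $y_t-\bar r-\xi_t$ vanishes on the signal block and has the form

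$$\sum_{z\in S\cap\omega}b_{\beta,z}\,w_{\beta,z}$$

on every lane $\beta=(s,\omega,j)$ alive at time $t-1$. Put $b_{\beta,z}=0$ for $z\notin S$.

For $z\in\omega$, the unit vector $w_{\beta,z}-w_{\beta,0}$ is orthogonal to $v_\beta$, and hence to $\bar r$. For $z'\in\omega$, its inner product with $w_{\beta,z'}$ is $1/2$ if $z'=z$ and $0$ otherwise. By (6),

$$\big|\langle w_{\beta,z}-w_{\beta,0},y_t\rangle-b_{\beta,z}/2\big|\le\delta_0 .$$

So no example outside $S$ is exposed, and $U_t\subseteq S$.

*Step 3: unexposed examples have little influence.* On a lane still alive at time $t$, no test exceeded $\delta_0$, so every $|b_{\beta,z}|\le4\delta_0$. Hence every block component of $P_t(y_t-\bar r)$ has norm at most $(4n+1)\delta_0\le\delta$.

Let $\mathcal T$ be the sum of the signal block and the lanes that were planted before round $t$ and are alive at time $t$. Let $\tilde y$ be the projection of $y_t$ onto $\mathcal T$. The span defining $\hat y_t$ lies in $\mathcal T$ and contains $P_t\bar r$. Therefore

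$$\|\tilde y-\hat y_t\|\le\|\tilde y-P_t\bar r\|\le\delta\sqrt Q,\qquad \|\hat y_t\|\le\|\tilde y\|\le5\sqrt2\le8 .$$

*Step 4: the reply is within budget.* On alive lanes outside $\mathcal T$, the vector $\bar r$ vanishes. The component of $y_t$ there has norm at most $\delta$, so $\nabla\Phi(y_t)$ vanishes there too. Since $|h'(x)-x|\le2\delta$,

$$\|P_t\nabla\Phi(y_t)-(H\tilde y-c)\|\le2\delta\sqrt Q .$$

Together with $\|u_t\|\le\sqrt Q$, this gives $\|r_t-P_t\nabla\Phi(y_t)\|\le4\delta\sqrt Q$. The difference is supported on at most $Q\le q$ blocks. Hence $\|e_t\|\le6K\delta\sqrt Q\le\mu\gamma\le\Gamma$. The adversary does not abort, which completes the induction. ∎

### D. From exposures to polynomial growth

**Proposition 2 (Residual polynomial).** On the event of Proposition 1, there is a real polynomial $p$ of degree at most $R$ with $p(-\mu)=1$ such that

$$E(\hat y_{R+1})=\frac\mu2\sum_i\nu_ip(\lambda_i)^2,\qquad \ln|p(\lambda)|\le C_1(\ell+k\lambda)\quad\text{for }0\le\lambda\le\tfrac1{12},$$

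where $C_1$ is an absolute constant.

*Proof.* *Step 1: the polynomial.* Write $\hat y_t=\sum_{s<t}B_{ts}P_tr_s$, where $B$ is strictly lower triangular of order $R+1$. This matrix may depend on the entire run, which we now hold fixed. The entries of

$$T(\lambda)=(I-\lambda B)^{-1}B$$

are polynomials of degree at most $R-1$. By (4), the vector $x=(\langle\hat y_t,v_i\rangle)_t$ satisfies $x=B(\lambda_ix-\langle c,v_i\rangle\mathbf 1)$. Consequently,

$$\langle y^\circ-\hat y_{R+1},v_i\rangle=\langle y^\circ,v_i\rangle\,p(\lambda_i),\qquad p(\lambda)=1+(\lambda+\mu)\,(T(\lambda)\mathbf 1)_{R+1}.$$

This proves everything except the growth bound.

*Step 2: surviving seeds bound $T$.* Let $\beta$ be planted in round $s$ and alive at time $t>s$. Its coordinate is zero in all earlier replies, and none of $P_s,\dots,P_t$ removes it. By (4), the vector $x=(\langle\hat y_i,v_\beta\rangle)_i$ satisfies the first $t$ equations of $x=B(\lambda_\beta x+\delta\mathbf e_s)$, where $\mathbf e_s$ is a standard basis vector. Hence

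$$\delta\,|T_{ts}(\lambda_\beta)|=|\langle\hat y_t,v_\beta\rangle|\le8 .$$

By Lemma 2, some set $\omega$ used in round $s$ avoids $U_t$ and has size at least $7n/(1+|U_t\setminus U_s|/\ell)$. By (2), the values $\lambda_\beta$ of its lanes form a uniform grid with $2R^2$ steps on $[0,(|\omega|+2)/(2M)]$.

On an interval of length $a$, Markov's inequality bounds the derivative of a polynomial of degree at most $R$ by $2R^2/a$ times its maximum modulus. That maximum is thus at most twice the maximum on this grid. Therefore

$$|T_{ts}(\lambda)|\le\frac{16}\delta\qquad\text{whenever}\qquad 0\le\lambda\Big(1+\frac{|U_t\setminus U_s|}{\ell}\Big)\le\frac16 . \tag{7}$$

*Step 3: windows with few exposures.* Fix $\lambda\in[0,1/12]$. Group the times $1,\dots,R+1$ by the value of $\lfloor12\lambda|U_t\setminus U_0|/\ell\rfloor$. Since $|S\setminus U_0|\le k$, this produces $m\le1+12\lambda k/\ell$ consecutive windows. Condition (7) holds for all $s<t$ in the same window.

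Use the maximum absolute row sum as the matrix norm, and put $A=32R/\delta$. Since $B=T(0)$, (7) gives $\|B\|\le A/2$. Split $B=B_{\rm in}+B_{\rm out}$ into its entries within windows and between windows.

By triangularity, $N=(I-\lambda B_{\rm in})^{-1}$ is the within-window part of $(I-\lambda B)^{-1}=I+\lambda T(\lambda)$. Hence (7) gives $\|N\|\le A$. The matrix $NB_{\rm out}$ is strictly lower triangular with respect to the $m$ windows, so

$$(I-\lambda B)^{-1}=\sum_{j=0}^{m-1}(\lambda NB_{\rm out})^jN .$$

This has norm at most $A^{2m}$, and so $|p(\lambda)|\le A^{3m}$. Since $\ln A=O(\ell)$, the growth bound follows. ∎

### E. Composition and conclusion

Work on the event of Proposition 1, and apply Lemma 1 with $A_0=C_1\ell$ and $A_1=C_1k$. Our choices of $a_0$ and $a_1$ give

$$\frac R{\sqrt{a_1}}\le\sqrt{12}\,R+\sqrt{Rk},\qquad k\sqrt{a_1}\le\sqrt{Rk},\qquad \frac{\ell}{\sqrt{a_0}}=\ell\sqrt{20n}.$$

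Since $\mu=40K^2/\kappa$, for large $C$ we obtain

$$E(\hat y_{R+1})\ge\frac\mu2\exp\Big(-C\,\frac{\sqrt{R(R+k)}+\ell\sqrt n}{\sqrt\kappa}\Big).$$

If $\|\hat\theta\|>4$, the claimed bound follows directly from Lemma 3. Otherwise $y_{R+1}=G^\top\hat\theta$, and Proposition 1 gives $E(y_{R+1})\ge\frac12E(\hat y_{R+1})-\delta^2Q$. By Lemma 3,

$$\varphi(\hat\theta)-\varphi^\star\ge\tfrac12E(\hat y_{R+1})-3\delta .$$

This implies the claimed bound, because $\Delta=\mu$ and $3\delta\le\mu\gamma=\Gamma^2/\mu$.

The reserve misses example $0$ with probability at least $1-n/M=0.95$. So with probability at least $0.93$ over $G$, the reserve and the server's randomness, $G$ is regular and the bound holds. By averaging, some fixed regular $G$ makes the bound hold with probability at least $0.9$. Its dataset satisfies Assumptions 1–2 by Lemma 3. ∎
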